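\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newenvironment{claimproof}
  {\begin{proof}[Proof of Claim]\renewcommand{\qedsymbol}{$\blacksquare$}}
  {\end{proof}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{An Approximation Scheme for max-Phragm\'en\\ on Linearly Consistent Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{max-Phragm\'en} rule selects a committee that minimizes the largest voter load or, equivalently, maximizes the \emph{maximin support}. In general approval elections this objective can be approximated within a factor of $2$, but it has no polynomial time approximation scheme unless P $=$ NP. Avramidis, Lassota, Schmidt-Kraepelin and Vetta showed that Thiele rules are tractable on the \emph{linearly consistent} (LC) domain, which contains the candidate interval (CI), voter interval (VI) and voter-candidate interval (VCI) domains. They raised the question of whether this structure also helps with max-Phragm\'en.

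We give a deterministic polynomial time approximation scheme for maximin support on the LC domain. It fills exactly the prescribed number of seats and allows weighted voters. The algorithm is a local search in which a single move can replace arbitrarily many candidates. We show that the number of seats missed by a local optimum is at most the number of seats that can afterwards be filled almost for free.

Approximation is necessary: the problem is NP-hard on the VCI domain, even with $13$ unweighted voters per seat, and it has no fully polynomial scheme there unless P $=$ NP. For unweighted CI and VI elections, one of our subroutines solves it exactly in polynomial time.
\end{abstract}

\section{Introduction}\label{sec:intro}

The theory of proportional approval-based committee elections grew out of two proposals from the 1890s. Thiele suggested maximizing the total satisfaction of the voters. Phragm\'en suggested that every winner should place one unit of load on its supporters, and that the committee should allow these loads to be spread as evenly as possible \citep{BFJL}. Minimizing the largest load leads to the \emph{max-Phragm\'en} rule. Equivalently, the voters divide their votes among the winners they approve, and the least supported winner should receive as much as possible \citep{SFFB}. This \emph{maximin support} objective serves as a measure of security in proof-of-stake blockchains, because it bounds the stake that an adversary needs in order to capture seats \citep{CS}.

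Both proposals lead to NP-hard problems. For maximin support, \citet{CS} gave a $2$-approximation and showed that a factor below $6/5$ is NP-hard to achieve. It is therefore natural to ask what can be gained when preferences are one-dimensional.

For Thiele rules we now know the answer. They are computable in polynomial time on the candidate interval (CI) domain \citep{Peters}, on the voter interval (VI) domain \citep{ALSV,MS}, and on the larger voter-candidate interval (VCI) and linearly consistent (LC) domains \citep{ALSV}. The last two results rest on the fact that such an election is CI whenever no candidate dominates another. \citet{ALSV} suggested that this fact might make max-Phragm\'en tractable as well. We determine how far that hope is justified.

\paragraph{Our Contribution.}
In Section~\ref{sec:ptas} we prove that maximin support has a polynomial time approximation scheme (PTAS) on the LC domain. For every fixed $\varepsilon>0$, we find a committee of size exactly $k$ whose support is at least $1-\varepsilon$ times the optimum. We are not aware of an earlier published guarantee better than the general factor $2$, even on the VCI domain.

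The difficulty lies in the exact committee size. Standard geometric techniques discard a small fraction of the solution, and here a single badly filled seat ruins the objective. We overcome this in three steps. First, we round the electorate so that each winner needs only a constant number of voters. Second, we observe that unelected candidates with large disjoint groups of supporters can be added at almost no cost, so they form a reserve of seats. Third, we design a local search whose loss is bounded by the size of this reserve, however small it is compared to $k$. In particular, the search loses no seats when the reserve is empty. This requires moves of unbounded size, which we find with an exact algorithm developed in Section~\ref{sec:depth}. That algorithm also computes an optimal committee in polynomial time for unweighted CI and VI elections.

In Section~\ref{sec:hard} we complement the scheme by showing that the problem is NP-hard on the VCI domain, and that no fully polynomial scheme exists there unless P $=$ NP. Thus the property that makes Thiele rules tractable does not suffice for an exact algorithm. All our results concern the largest load. We do not address its lexicographic refinement.

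\paragraph{Further Related Work.}
The CI and VI domains are due to \citet{EL}, and the LC domain is due to \citet{PS}. For the VCI domain see \citet{GBSF}. On the VI domain, finding many winners with a given support is a preemptive scheduling problem, so the exact result for VI also follows from \citet{Lawler}. \citet{ABC} treat a related scheduling problem with convex costs. The closest algorithms for the CI domain are those of \citet{ELRSSS} for capacitated interval stabbing and of \citet{BSU} for the Monroe rule. \citet{CHS} compute the Monroe rule for single-crossing approval preferences.

We borrow several techniques. The analysis of local search through planar exchange graphs comes from \citet{MR} and \citet{CH}. Charging separators to a set whose removal leaves bounded treewidth comes from \citet{FLRS}. Dynamic programming over all regions with few corners follows \citet{AW}; see also \citet{MP}. Our elimination of voters resembles contraction in lattice path matroids \citep{BdM}, and the source problem of our reduction is a form of constraint logic \citep{HD}.

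\section{Preliminaries}\label{sec:prelim}

An election has a set $V$ of $n$ voters, a set $C$ of $m$ candidates, and a committee size $k\le m$. A voter who approves a candidate is a \emph{supporter} of that candidate. For $S\subseteq C$, let $N(S)$ be the set of voters who support at least one member of $S$.

\paragraph{The max-Phragm\'en Rule.}
The \emph{support} of a nonempty set $W\subseteq C$ is
\[
\supp(W)=\min_{\emptyset\ne S\subseteq W}\frac{|N(S)|}{|S|}.
\]
By the max-flow min-cut theorem, the smallest achievable maximum load for $W$ is $1/\supp(W)$, and this value can be computed in polynomial time. The \emph{maximin support problem} asks for a set of $k$ candidates with the largest support, which we denote by $\OPT$. If voters have nonnegative rational weights, $|N(S)|$ is replaced by the weight of $N(S)$. Voters are unweighted unless we say otherwise.

For an integer $t\ge1$, a \emph{$t$-assignment} of $W$ gives $t$ supporters to each member of $W$ and uses no voter twice. If one exists, then $W$ is \emph{$t$-supported}. By Hall's theorem, this is equivalent to $\supp(W)\ge t$.

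\paragraph{Restricted Domains.}
An election is VCI if voters and candidates can be given intervals on the line so that approval means intersection. It is CI if the candidates can be taken to be points, and VI if the voters can be taken to be points.

For points $p,q$ in the plane, write $p\le q$ if $x_p\le x_q$ and $y_p\le y_q$. We then say that $p$ is \emph{beneath} $q$ and that $q$ is \emph{above} $p$. Chains and antichains refer to this order. An election is LC if and only if voters and candidates can be placed in the plane so that
\[
v\text{ approves }c\iff v\le c .
\]
This is the interval containment characterization of \citet[Theorem~7]{ALSV}, with the interval $[l,r]$ written as the point $(l,-r)$. Such a placement can be found in polynomial time \citep{STU}, and we identify voters and candidates with their points. For a VCI election, we may place a voter $[l,r]$ at $(l,-r)$ and a candidate $[l,r]$ at $(r,-l)$.

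We always perturb the points, without changing any approval, so that no two share a coordinate. If no member of a set of voters is strictly larger than another in both coordinates, we can make this set an antichain. To do so, sort its $s$ members by increasing $x$ and then by decreasing $y$, and move the $i$-th by $-\xi\,(s+1-i,\,i)$ for a small $\xi>0$. The same holds for candidates, by symmetry.

\paragraph{Treewidth.}
We use three standard facts.
\begin{itemize}
\item[(T1)] A planar graph of radius $\rho\ge1$ has treewidth $O(\rho)$ \citep{RS}.
\item[(T2)] A planar graph with no $s\times s$ grid minor has treewidth $O(s)$ \citep{RST}. For $s\ge2$, the $s\times s$ grid has treewidth $s$.
\item[(T3)] A graph of treewidth $\tau$ with nonnegative vertex weights has a set of at most $\tau+1$ vertices whose removal leaves components with at most half of the total weight each \citep[Chapter~7]{Cygan}.
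\end{itemize}

\section{An Approximation Scheme for max-Phragm\'en in the Linearly Consistent Domain}\label{sec:ptas}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$ there is a deterministic algorithm that, given an LC election with possibly weighted voters, finds a committee $W$ with $|W|=k$ and $\supp(W)\ge(1-\varepsilon)\OPT$. Its running time is polynomial in the input size, with an exponent that is polynomial in $1/\varepsilon$.
\end{theorem}

We derive it from an additive guarantee for constant support.

\begin{theorem}\label{thm:additive}
Let $t\ge2$ be an integer. If an LC election has a $(t+1)$-supported committee of size $k$, then Algorithm~\ref{alg:main} finds a $(t-1)$-supported committee of size $k$ in time $(n+m)^{t^{O(1)}}$.
\end{theorem}

\paragraph{Rounding the Electorate.}
The link between the two theorems is a smaller electorate that nearly preserves the support of all committees at once. Its error does not depend on $n$ or $m$.

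\begin{lemma}\label{lem:round}
Given an LC election and integers $a\ge b\ge1$, we can construct in polynomial time an LC election on the same candidates whose support function $\supp'$ satisfies
\[
\Big(1-\frac ba\Big)\supp(W)-3a\;\le\; b\cdot\supp'(W)\;\le\;\Big(1+\frac ba\Big)\supp(W)+3a
\]
for every nonempty $W\subseteq C$.
\end{lemma}

\begin{proof}
Let the layer $L_1$ consist of the voters that have at most $a$ voters beneath them, counting themselves. Remove $L_1$ and repeat to obtain $L_2,L_3,\dots$. The layers have three properties.
\begin{itemize}
\item[(i)] If $u\le v$, then $u$ is not in a later layer than $v$.
\item[(ii)] A voter of $L_j$ has at most $a$ voters of $L_j$ beneath it.
\item[(iii)] A voter $v$ of a layer later than $L_j$ has at least $a$ voters of $L_j$ beneath it.
\end{itemize}
The first two are immediate. For the third, take a minimal voter $u\le v$ among the layers later than $L_j$. When $L_j$ was formed, at least $a$ other voters remained beneath $u$, and all of them went into $L_j$.

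We first straighten each layer. Replace $L_j$ by the antichain $L_j^*$ that pairs the $i$-th smallest $x$-coordinate of $L_j$ with its $i$-th largest $y$-coordinate. Take a point $p$ that shares no coordinate with a voter. Suppose that $\alpha$ members of $L_j$ have a smaller $x$-coordinate than $p$, and $\beta$ members have a smaller $y$-coordinate. The number of members beneath $p$ is $\alpha+\beta-|L_j|$ plus the number above $p$. For $L_j^*$, the number beneath $p$ is $\max\{0,\alpha+\beta-|L_j|\}$. Hence the count beneath $p$ does not increase, and it changes only if $L_j$ has members both beneath and above $p$. By (i) this happens for at most one layer, and by (ii) the count of that layer is at most $a$. So the total number $q(p)$ of voters beneath $p$ drops by at most $a$.

Let $c_1,\dots,c_s$ be the maximal members of a nonempty set $S\subseteq C$ from left to right, and let $\wedge$ denote the coordinatewise minimum. Each voter supports a consecutive set of the $c_i$, so
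\[
|N(S)|=\sum_{i=1}^{s}q(c_i)-\sum_{i=1}^{s-1}q(c_i\wedge c_{i+1}).
\]
The set $N^*(S)$ of supporters after straightening therefore satisfies $\big||N^*(S)|-|N(S)|\big|\le a|S|$.

Now keep every $b$-th voter along each $L_j^*$, and let $N'(S)$ be the set of remaining supporters of $S$. Split each set $N^*(S)\cap L_j^*$ into maximal runs of consecutive voters. Over all layers, at most $|N^*(S)|/a$ runs have length at least $a$. The supporters of a single candidate are consecutive in $L_j^*$. A shorter run thus contains all supporters in $L_j^*$ of some $c\in S$, and there are between $1$ and $a-1$ of them. Then $L_j$ is the last layer with a member beneath $c$. Indeed, otherwise $L_j$ would have at least $a$ members beneath $c$ by (iii) and none above $c$ by (i), so straightening would preserve this count. As $c$ determines the run, there are at most $|S|$ short runs.

The length of a run differs by at most $b$ from $b$ times the number of its remaining voters. Consequently,
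\[
\big|\,b|N'(S)|-|N(S)|\,\big|\le a|S|+b\Big(\frac{|N^*(S)|}{a}+|S|\Big)\le\frac ba|N(S)|+3a|S| .
\]
Dividing by $|S|$ and minimizing over $S\subseteq W$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\OPT>0$. First let the voters be unweighted, and set $g=\lceil8/\varepsilon\rceil$. We have $\OPT=p/q$ for integers $p\le n$ and $q\le k$. We try all such pairs and return the best committee found.

For the correct pair, replace each voter by $qg^2$ copies, so that the optimum becomes $pg^2$. Apply Lemma~\ref{lem:round} with $a=pg$ and $b=p$. An optimal committee has support at least $g^2-4g$ in the rounded election. Theorem~\ref{thm:additive} with $t=g^2-4g-1$ gives a committee $W$ with $\supp'(W)\ge g^2-4g-2$. By the lemma, the ratio of its support to the optimum before rounding is at least
\[
\frac{g^2-7g-2}{(1+1/g)\,g^2}\ge1-\frac8g\ge1-\varepsilon .
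\]

For weighted voters, let $\theta$ be the $k$-th largest among the weights of the sets $N(\{c\})$. Then $\theta/k\le\OPT\le\theta$. Capping all weights at $k\theta$ does not change $\OPT$. Rounding them down to multiples of $\varepsilon\theta/(2nk)$ lowers it by at most $\varepsilon\OPT/2$. Each voter can now be replaced by at most $2nk^2/\varepsilon$ unweighted copies, and we apply the unweighted algorithm with $\varepsilon/2$.
\end{proof}

\paragraph{The Local Search.}
We turn to Theorem~\ref{thm:additive}. The algorithm maintains a $t$-supported set $A$ and tries to enlarge it.

We view assignments as flows. Draw a horizontal and a vertical line through each voter and candidate, and direct the resulting grid to the right and upwards. If $v$ is assigned to $c$, its \emph{route} goes right from $v$ to the column of $c$ and then up to $c$. The routes of a $t$-assignment of $A$ add up to a flow $f_A$. Conversely, every directed path from a voter to a candidate is an approval.

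In each round, the algorithm greedily collects a reserve $X$ of candidates outside $A$ and \emph{marks} $t^2$ new supporters for each of them (Line~\ref{line:mark}). Since it marks the leftmost ones, every voter beneath a marked voter is marked. We use the following terms.
\begin{itemize}
\item The set $\Delta$ consists of the grid nodes beneath marked voters. The voters in $\Delta$ are exactly the marked ones, and no arc enters $\Delta$.
\item A \emph{border node} is the tail of an arc that leaves $\Delta$. No border node is strictly larger than another in both coordinates. For a flow $f$, let $e_f(p)$ be the amount that leaves $\Delta$ at the border node $p$.
\item A candidate is \emph{light} if it has fewer than $3t^2$ unmarked supporters, and \emph{heavy} otherwise. It is \emph{optional} if it is light and lies outside $\Delta$.
\end{itemize}

Let $r=t^{O(1)}$ be a constant that we fix in Claim~\ref{cl:sep}. A \emph{move} is a pair $(e,F)$. Here $e$ is a nonnegative integer vector on the border nodes with $\|e-e_{f_A}\|_1\le r$, and $F$ is a set of non-optional candidates that differs from the non-optional part of $A$ in at most $r$ elements.

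The \emph{residual instance} of the move contains the unmarked voters and $e(p)$ new voters at each border node $p$. Its candidates are the optional ones and the members of $F\setminus\Delta$, which are \emph{mandatory}. We compute a largest $t$-supported set of this instance that contains all mandatory candidates. If there is one, we let $W(e,F)$ be its union with $F$. Note that a move can change any number of optional candidates. The following lemma, proved in Section~\ref{sec:depth}, makes this computation efficient.

\begin{lemma}\label{lem:residual}
Consider an LC election in which each candidate is mandatory or optional. Suppose that every chain of voters beneath an optional candidate has at most $h\ge1$ members. In time $(n+tm)^{O(h)}$, we can find a largest $t$-supported set containing all mandatory candidates, or decide that none exists.
\end{lemma}

The new voters of a residual instance can be perturbed into an antichain, so the lemma applies with $h=3t^2$.

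\begin{algorithm}
\caption{Constant Support on the Linearly Consistent Domain}\label{alg:main}
\begin{algorithmic}[1]
\Require An LC election placed in the plane, a committee size $k$, an integer $t\ge2$
\State $A\gets\emptyset$
\Loop
\State Fix a $t$-assignment of $A$, unmark all voters, and set $X\gets\emptyset$
\While{some $c\notin A\cup X$ has at least $t^2$ unmarked supporters}
\State Add $c$ to $X$ and mark its $t^2$ leftmost unmarked supporters\label{line:mark}
\EndWhile
\If{for some move, $W(e,F)$ is $t$-supported in the input election and larger than $A$}
\State $A\gets W(e,F)$
\Else
\State \Return any $k$ members of $A\cup X$, or fail if there are fewer
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
There are at most $m+1$ rounds with $(n+m)^{O(r)}$ moves each, so Lemma~\ref{lem:residual} gives the running time. From now on, all notation refers to the last round. For $S\subseteq A\cup X$ we have
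\[
|N(S)|\ge\max\{t|S\cap A|,\;t^2|S\cap X|\}\ge\frac{t-1}{t}\cdot t|S\cap A|+\frac1t\cdot t^2|S\cap X|\ge(t-1)|S| .
\]
Thus $A\cup X$ is $(t-1)$-supported, and it remains to prove that $|A|+|X|\ge k$.

Let $B$ be a $(t+1)$-supported committee of size $k$, and let $R$ be the set of heavy candidates in $A\setminus B$. Choose an inclusion-maximal $Y\subseteq R$ such that $B^+=B\cup Y$ is $t$-supported. Set
\[
\mu=|X|+|Y| .
\]
Since $|B^+|=k+|Y|$, it suffices to show that
\begin{equation}\label{eq:goal}
|B^+|\le|A|+\mu .
\end{equation}
We will bound, in terms of $\mu$, all differences between $A$ and $B^+$ that count towards the limit $r$ of a move. We begin with the heavy candidates. This is the only step that uses the extra voter of each member of $B$.

\begin{claim}\label{cl:heavy}
It holds that $|R|\le t^{O(1)}\mu$.
\end{claim}

\begin{claimproof}
Give each member of $A\cup B$ a set of $t$ \emph{regular slots}, and give each member of $B$ one further \emph{spare slot}. The sets of slots that can be matched to supporters form a transversal matroid. The regular slots of $B^+$ are independent, and so are the $(t+1)|B|$ slots of $B$. By augmentation, there is a matching $M$ that covers exactly the regular slots of $B^+$ and all but at most $t|Y|$ of the spare slots. Hence at most $(t+1)|Y|$ members of $B^+$ hold only $t$ voters in $M$. Let $T$ be the set of their voters, so that $|T|\le t(t+1)|Y|$. Call a candidate \emph{flexible} if it has more than $2t^2$ supporters outside $T$.

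Let $M_A$ be a matching of the regular slots of $A$. Each slot of a candidate $c\in R\setminus Y$ starts an alternating path in the symmetric difference of $M_A$ and $M$. All these paths are disjoint. Each ends at a voter unmatched in $M$, at a spare slot, or at a slot of a member of $B\setminus A$. Call $c$ \emph{clean} if its $t$ paths contain no voter of $T$ and no slot of a member of $X$. At most $|T|+(t+1)|X|$ members of $R\setminus Y$ are not clean.

We show that a clean $c$ has a path that ends in $B\setminus A$ and visits no flexible candidate. Suppose not. Truncate each of its paths at the first slot of a flexible candidate, if there is one; this may be the starting slot. Switch $M$ along the resulting paths. Afterwards, only flexible members of $B^+\cup\{c\}$ can hold fewer than $t$ voters, and they lack at most $t$ voters in total. The candidates that held the voters of $T$ still hold exactly these voters.

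Repair the shortfall one voter at a time, each time taking a supporter who is unassigned or belongs to a candidate with $t+1$ voters. An unavailable voter outside $T$ belongs to $c$, to one of at most $t$ candidates at the ends of the paths, or to one of fewer than $t$ earlier donors. There are at most $2t^2$ such voters, so a flexible candidate always finds a supporter. Thus $B^+\cup\{c\}$ is $t$-supported, which contradicts the choice of $Y$.

Fix such a path for each clean $c$, and let it end at $c'$. As $c'\notin A\cup X$, it has fewer than $t^2$ unmarked supporters. The candidate $c$ is heavy and not flexible, so it has at least $t^2$ unmarked supporters in $T$. Hence some $z\in T$ supports $c$ but not $c'$. The path therefore contains a voter $u\notin T$ between two non-flexible candidates $c_1$ and $c_2$ with $z\le c_1$ and $z\not\le c_2$. Since $u\le c_2$, we have $x_u<x_z$ or $y_u<y_z$.

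Fix $z$ and consider all pairs $(u,c_1)$ obtained in this way with $x_u<x_z$. Let $\hat c$ be the candidate with the largest $y$-coordinate in these pairs. Each of the voters satisfies $x_u<x_z<x_{\hat c}$ and $y_u<y_{c_1}\le y_{\hat c}$, so it supports $\hat c$. As $\hat c$ is not flexible, there are at most $2t^2$ such voters. The case $y_u<y_z$ is symmetric. Different clean candidates give different voters $u$, so at most $4t^2|T|$ candidates are clean. Altogether, $|R|\le|Y|+(4t^2+1)|T|+(t+1)|X|$.
\end{claimproof}

Next we construct an exchange graph. Fix a $t$-assignment of $B^+$ and let $f_B$ be the sum of its routes. Replace each grid arc by $|f_B-f_A|$ parallel \emph{strands}, directed forwards where $f_B>f_A$ and backwards where $f_B<f_A$. A route contains no voter or candidate other than its ends. Hence the strands at voters and candidates are as follows:
\begin{itemize}
\item $t$ strands leave each member of $A\setminus B^+$, and $t$ strands enter each member of $B^+\setminus A$;
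\item one strand leaves each voter used only by $B^+$, and one enters each voter used only by $A$.
\end{itemize}
At every other node, equally many strands enter and leave. At such a node, repeatedly join an entering and a leaving strand that are consecutive among the remaining strands around the node. This creates no crossings. After discarding closed curves, we obtain noncrossing directed curves, which we call \emph{trails}. Adding the unit flows along any set of trails to $f_A$ gives a value between $f_A$ and $f_B$ on every arc, and thus a nonnegative flow.

Let $G$ be the graph on $(A\setminus B^+)\cup(B^+\setminus A)$ whose edges are the trails that start and end at candidates. It is a plane bipartite multigraph of maximum degree at most $t$.

Let $\Lambda$ be the set of grid nodes with fewer than $3t^2$ unmarked voters beneath them. It contains all light candidates and all marked voters, and no arc enters it. For each route of a marked voter in either assignment, call its initial part inside $\Lambda$ a \emph{stem}. There are at most $2t^2|X|$ stems. An edge of $G$ is \emph{special} if its trail visits a node of a stem.

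\begin{claim}\label{cl:tw}
There are at most $t^{O(1)}|X|$ special edges. Deleting the special edges and the heavy vertices from $G$ leaves a graph of treewidth $O(t^2)$.
\end{claim}

\begin{claimproof}
Let $\Gamma$ be the set of nodes on stems. A stem contains at most one candidate, so at most $2t^3|X|$ edges start in $\Gamma$. Every other special edge uses a strand on a grid arc with exactly one end in $\Gamma$. The number of strands on an arc is at most the number of routes that use it, so we count how often routes use these arcs.

The route of a marked voter uses at most one of them, namely the arc on which it leaves $\Lambda$. Now fix a stem. If the route of an unmarked voter meets it, then that voter is beneath the last node of the stem, which lies in $\Lambda$. Hence fewer than $6t^2$ such routes meet the stem. The route and the stem consist of at most two segments each, so their intersection has at most four components. The route therefore has at most eight arcs with exactly one end on the stem. Summing over all stems proves the first statement.

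For the second, let $c$ be a light vertex. Draw a curve from $c$ down to the outside of the grid, just to the left of the column of $c$. It crosses only horizontal arcs whose ends are beneath $c$, and hence in $\Lambda$. If the route of a marked voter uses such an arc, then all edges of $G$ on that arc are special. The remaining crossed arcs are used only by routes of unmarked supporters of $c$, and each route crosses the curve at most once. So the curve has fewer than $6t^2$ crossings with non-special edges.

After the deletions, add a vertex to each face and join it to all vertices of that face. The resulting graph is planar and has radius $O(t^2)$ around the vertex of the outer face. Now apply (T1).
\end{claimproof}

Define the weight $\omega(c)$ of a vertex $c$ of $G$ as the sum of three terms:
\begin{itemize}
\item[(a)] $1$ if $c$ is not optional, and $0$ otherwise;
\item[(b)] the number of strands on arcs leaving $\Delta$ that belong to trails ending at $c$, counting strands of both directions and including trails that start at voters;
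\item[(c)] the number of special edges ending at $c$.
\end{itemize}
The total weight $\Omega$ is at most $t^{O(1)}\mu$. For (a), the heavy vertices lie in $R\cup X$, so Claim~\ref{cl:heavy} bounds their number. Candidates in $\Delta$ have only marked supporters, so each of $A$ and $B^+$ contains at most $t|X|$ of them. For (b), each of $f_A$ and $f_B$ sends at most $t^2|X|$ units out of $\Delta$. For (c), use Claim~\ref{cl:tw}.

The next step is the argument of \citet{FLRS}, which we include in weighted form.

\begin{claim}\label{cl:sep}
For a suitable $r=t^{O(1)}$ that depends only on $t$, there is a set $Z$ of at most $\mu/t$ vertices such that every component of $G-Z$ has weight at most $r$.
\end{claim}

\begin{claimproof}
By Claim~\ref{cl:tw}, the vertices of weight zero induce a graph of treewidth less than some integer $\tau=O(t^2)$ with $\tau\ge2$. Consider a subgraph of weight $s\ge1$. A grid minor of side $\tau(\lfloor\sqrt s\rfloor+1)$ would contain more than $s$ disjoint $\tau\times\tau$ grid minors, and one of them would avoid all vertices of positive weight. This is impossible. By (T2) and (T3), removing $O(\tau\sqrt s)$ vertices splits the subgraph into components of weight at most $s/2$.

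Apply this to components of weight greater than $r$ until none is left. Charge each removal evenly to the units of weight in its component. Each unit pays $O(\tau/\sqrt s)$ for a sequence of values $s>r$ that at least halve at every step, and so it pays $O(\tau/\sqrt r)$ in total. Hence $|Z|=O(\tau\Omega/\sqrt r)$, which is at most $\mu/t$ when $r$ is a large enough power of $t$.
\end{claimproof}

For a component $H$ of $G-Z$, let $H^-$ be the set of its vertices in $A\setminus B^+$. Let $H^+$ be the set of its vertices in $B^+\setminus A$ that have no neighbor in $Z$.

\begin{claim}\label{cl:swap}
Every component $H$ of $G-Z$ satisfies $|H^+|\le|H^-|$.
\end{claim}

\begin{claimproof}
Let $A'=(A\setminus H^-)\cup H^+$, and obtain $f$ from $f_A$ by adding all trails that end in $H^+$. Each of these trails starts in $H^-$ or at a voter unused by $A$. Therefore $f$ decomposes into directed paths from distinct voters to candidates, and $t$ of these paths end at each member of $A'$.

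Let $F$ be the non-optional part of $A'$. Since $H$ has weight at most $r$, terms (a) and (b) show that $(e_f,F)$ is a move. A path that ends outside $\Delta$ either starts at an unmarked voter or leaves $\Delta$ at exactly one border node. Thus $A'\setminus\Delta$ is $t$-supported in the residual instance, and $|W(e_f,F)|\ge|A'|$.

Moreover, $W(e_f,F)$ is $t$-supported in the input election. The members of $F\cap\Delta$ are served by paths of $f$ that stay in $\Delta$. For the other members, replace the $e_f(p)$ new voters at each border node $p$ by the marked voters whose paths leave $\Delta$ at $p$. These voters are beneath $p$, so they support every candidate that the new voters support. As the algorithm found no improving move, $|A'|\le|W(e_f,F)|\le|A|$.
\end{claimproof}

A member of $B^+\setminus A$ that belongs to no set $H^+$ lies in $Z$ or has a neighbor in $Z$. Since $G$ is bipartite with maximum degree at most $t$, there are at most $t|Z|\le\mu$ such members. Summing Claim~\ref{cl:swap} over all components gives $|B^+\setminus A|\le|A\setminus B^+|+\mu$, which is~\eqref{eq:goal}.
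\end{proof}

\section{Elections with Short Chains}\label{sec:depth}

We now prove Lemma~\ref{lem:residual}. We first treat the case in which all chains of voters are short, and then eliminate the voters that support only mandatory candidates. The elimination creates candidates that need a single voter, so we allow each candidate $c$ its own integer \emph{demand} $d_c\ge1$. A set of candidates is \emph{feasible} if it contains all mandatory candidates and each member $c$ can be given $d_c$ supporters, with no voter used twice.

\begin{theorem}\label{thm:depth}
Consider an LC election with demands, given with a placement in which all chains of voters, or all chains of candidates, have at most $h\ge1$ members. In time $(n+m)^{O(h)}$, we can find a largest feasible set or decide that none exists.
\end{theorem}

\begin{proof}
Let $P=V\cup C$. Enclose $P$ in a rectangular frame, and consider the grid formed by the frame and the horizontal and vertical lines through $P$. A \emph{region} is a union of closed grid cells. Its \emph{corners} are the nodes incident with an odd number of its cells. A cell belongs to the region exactly when an odd number of corners are beneath its center, so the corners determine the region. For a parameter $w=O(h)$, call a set \emph{simple} if it arises from the points of $P$ in a region with at most $w$ corners by removing at most $w$ points. We can list all simple sets in time $(n+m)^{O(w)}$.

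\smallskip\noindent\textbf{The dynamic program.}
A \emph{state} $(S,Z,\lambda)$ consists of a simple set $S$ of closed points, a set $Z\subseteq P\setminus S$ of at most $w$ open points, and counts $\lambda:Z\to\{0,\dots,n\}$. The \emph{legal} counts are $0$ and $1$ for a voter, $d_c$ for a mandatory candidate $c$, and $0$ and $d_c$ for an optional candidate $c$. We derive states with values by the following rules, whenever the result is a state.
\begin{itemize}
\item \emph{Start.} With value $0$, derive $(\emptyset,Z,0)$ for any $Z$. For $v\le c$, also derive $(\emptyset,\{v,c\},\lambda)$ with $\lambda(v)=\lambda(c)=1$.
\item \emph{Join.} If $S_1$ avoids $S_2\cup Z_2$ and $S_2$ avoids $Z_1$, combine $(S_1,Z_1,\lambda_1)$ and $(S_2,Z_2,\lambda_2)$ into $(S_1\cup S_2,Z_1\cup Z_2,\lambda_1+\lambda_2)$ and add their values. Missing counts are read as $0$.
\item \emph{Close.} Move a point with a legal count from $Z$ to $S$. Add $1$ to the value if the point is a candidate with a positive count.
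\end{itemize}
By induction, a derivation yields a multiset of approval pairs within $S\cup Z$ in which each open point $p$ occurs $\lambda(p)$ times and each closed point occurs a legal number of times. Its value is the number of closed candidates that occur. So a derivation of $(P,\emptyset,0)$ yields a feasible set whose size is its value. All values lie in $\{0,\dots,m\}$, so repeated application of the rules finds the best value of every state in time $(n+m)^{O(w)}$. It remains to show that every feasible set $W$ has a derivation.

\smallskip\noindent\textbf{A partition into rectangles.}
Choose an assignment for $W$ that minimizes the sum of $x_cy_v$ over its pairs $(v,c)$. For $c\in W$, let $v_c$ be its voter with the smallest $y$-coordinate, and let $I_c$ be the vertical segment from $c$ down to the height of $v_c$.

If $v$ is assigned to $c$, then the horizontal segment from $v$ to $I_c$ meets no other segment $I_{c'}$. Otherwise $x_v<x_{c'}<x_c$ and $y_{v'}<y_v<y_{c'}$ for $v'=v_{c'}$. Then $v\le c'$ and $v'\le c$, and exchanging $v$ with $v'$ lowers the sum by $(x_c-x_{c'})(y_v-y_{v'})>0$.

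Through each end of each $I_c$, draw a horizontal segment in both directions until it meets another vertical segment or the frame. All these segments, together with the four sides of the frame, are called \emph{walls}. Distinct walls lie on distinct lines and do not cross, and every wall inside the frame ends in the interior of a perpendicular wall. Hence the walls divide the frame into rectangles.

The candidate $c$ \emph{owns} $I_c$ and the wall through its top. The voter $v_c$ owns the wall through its bottom, and lies on that wall by the previous observation. Every point of $P$ that is not an owner lies in the interior of a rectangle. If such a point is a voter assigned to $c$, then the right side of its rectangle lies on $I_c$.

Consider the planar graph that joins each rectangle to the four walls containing its sides. Two walls that meet have distance two in this graph. The right end of the top wall of $I_c$ lies on the frame or on a segment $I_{c'}$ with $c'$ strictly above $c$. The left end of its bottom wall lies on the frame or on a segment $I_{c'}$ with $v_{c'}$ strictly beneath $v_c$. Under either assumption on chains, we reach the frame in at most $h$ such steps. So the graph has radius $O(h)$, and treewidth $O(h)$ by (T1).

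Take a tree decomposition of this width and attach each rectangle as a leaf to a bag containing it. By duplicating bags and discarding branches without rectangles, we obtain a rooted binary tree whose leaves are the rectangles. For a node of this tree, let $\mathcal X$ be the set of rectangles in its subtree. A wall incident with rectangles both in and outside $\mathcal X$ belongs to the bag of the node, or is incident with a rectangle of that bag. Thus there are $O(h)$ such \emph{shared} walls. The boundary of the region $\bigcup\mathcal X$ lies on shared walls and on the frame. Since walls do not cross, each corner of this region is an end of one of these walls, and there are $O(h)$ corners.

\smallskip\noindent\textbf{The derivation.}
For an owner $p$, let $\mathcal R(p)$ be the set of rectangles incident with its walls. For any other point, let $\mathcal R(p)$ consist of the rectangle containing it. In both cases, all rectangles containing $p$ belong to $\mathcal R(p)$. Allocate each assigned pair $(v,c)$ to one rectangle of $\mathcal R(v)\cap\mathcal R(c)$, which is nonempty by construction.

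For a node with rectangle set $\mathcal X$, let $S$ consist of the points with $\mathcal R(p)\subseteq\mathcal X$. Let $Z$ consist of the points for which $\mathcal R(p)$ meets both $\mathcal X$ and its complement, and let $\lambda$ count the pairs allocated to $\mathcal X$. The two walls of a candidate have a common rectangle, so every member of $Z$ owns a shared wall. Hence $|Z|=O(h)$. Also $S=(P\cap\bigcup\mathcal X)\setminus Z$, so $(S,Z,\lambda)$ is a state for a suitable $w=O(h)$.

We derive these states from the leaves up. At a leaf, open the owners of its walls and join the pairs $(v_c,c)$ allocated to it. Then take its interior points from bottom to top. Open each one, together with its pair if it has one, and close it. The closed sets are simple because they come from smaller rectangles. At an inner node, join the states $(S_1,Z_1,\lambda_1)$ and $(S_2,Z_2,\lambda_2)$ of its children and close the points of $(Z_1\cup Z_2)\setminus Z$. Each intermediate closed set arises from $P\cap\bigcup\mathcal X$ by removing $O(h)$ points. A point is closed only after all its pairs have been counted, so its count is legal. At the root we obtain $(P,\emptyset,0)$ with value $|W|$.
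\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:residual}]
Give the optional candidates demand $t$, and replace each mandatory candidate by $t$ mandatory copies of demand $1$. Suppose that some voter supports no optional candidate. The same is then true of all voters above it, so we can choose such a voter $v$ that is maximal among all voters. We show how to remove $v$.

If $v$ supports no candidate, delete it. Otherwise, let $c_1,\dots,c_s$ be the minimal candidates above $v$, from left to right. Delete $v$ and replace these $s$ candidates by $s-1$ mandatory candidates of demand $1$ at the points
\[
c_i'=(x_{c_{i+1}},\,y_{c_i}),\qquad i=1,\dots,s-1 .
\]
We claim that a set $U$ of voters other than $v$ can serve all new mandatory candidates if and only if $U\cup\{v\}$ can serve all old ones.

Suppose that $U\cup\{v\}$ serves the old ones. We may assume that $v$ serves some $c_j$. Indeed, if $v$ is unused, it can replace the voter of $c_1$. If it serves a candidate above $c_j$, it can trade places with the voter of $c_j$. Now pass the voter of $c_i$ to $c_i'$ for $i<j$, and to $c_{i-1}'$ for $i>j$.

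Conversely, let $u_i\in U$ serve $c_i'$. As $v$ is maximal, we have $x_{u_i}<x_v$ or $y_{u_i}<y_v$. If the former holds, then $u_i$ supports $c_1,\dots,c_i$, and we call it a left voter. Otherwise it supports $c_{i+1},\dots,c_s$, and we call it a right voter. Assign the left voters, by increasing index, to $c_1,c_2,\dots$. Assign the right voters, by decreasing index, to $c_s,c_{s-1},\dots$. Each receives a candidate that it supports, and one candidate remains for $v$. This proves the claim.

Thus the operation preserves the sets of optional candidates that can be selected. We repeat it until every voter supports an optional candidate. At that point every chain of voters has at most $h$ members, and Theorem~\ref{thm:depth} applies.
\end{proof}

Theorem~\ref{thm:depth} also covers the two classical interval domains.

\begin{corollary}\label{cor:interval}
For unweighted CI and VI elections, the maximin support problem can be solved exactly in polynomial time.
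\end{corollary}

\begin{proof}
To test whether $\OPT\ge p/q$ for $p\le n$ and $q\le k$, replace each voter by $q$ copies and make every candidate optional with demand $p$. The election remains CI or VI, so we can place the candidates or the voters, respectively, as an antichain. Apply Theorem~\ref{thm:depth} with $h=1$.
\end{proof}

\section{Exact Winner Determination is Hard in the Voter-Candidate Interval Domain}\label{sec:hard}

When voters and candidates are both intervals, the error in Theorems~\ref{thm:main} and~\ref{thm:additive} cannot be removed entirely, unless P $=$ NP.

\begin{theorem}\label{thm:hard}
For every fixed integer $t\ge13$, it is NP-complete to decide whether a VCI election with $n=tk$ voters has a $t$-supported committee of size $k$, even if the intervals are given. Unless P $=$ NP, maximin support has no fully polynomial time approximation scheme on the VCI domain.
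\end{theorem}

\begin{proof}
An assignment is a certificate, so the problem is in NP. A support below $t$ is at most $t-1/k$, so the second statement follows from the first.

We reduce from the following problem. We are given a planar graph in which each end of each edge has weight $1$ or $2$. We must \emph{switch on} at least one end of every edge, so that the weight switched on at each vertex is at most $2$. To see that this is NP-hard, recall that planar satisfiability is NP-hard when clauses have two or three literals and each variable occurs twice with one sign and once with the other \citep{DJPSY}. Take the incidence graph. At a variable, give weight $1$ to the two occurrences with the same sign and weight $2$ to the third. At a clause, use weights $1,1,1$ or $2,2$. A variable can then switch on occurrences of one sign only, and a clause can switch on all but one of its ends. Hence a solution exists exactly when the formula is satisfiable. Note also that subdividing an edge by a vertex with two ends of weight $2$ does not change the answer.

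\smallskip\noindent\textbf{The layout.}
We lay out the components of the graph one after another. Take a spanning tree of a plane component, and cut each other edge in the middle to create two new leaves. Place the vertices of the resulting plane tree on a line in preorder. The tree edges form noncrossing \emph{upper arcs}. By planarity, the pairs of new leaves do not cross either.

Call all these vertices \emph{hubs}. Next to each new leaf, on the side facing away from its partner, place a \emph{turn} and join it to the leaf by an upper arc. Give both ends at the leaf weight $2$. Join the turns of two partners by a \emph{lower arc}. The upper arcs are noncrossing, the lower arcs are noncrossing, and the two arcs of a turn leave it in the same direction. A pair of turns plays the role of a subdivision vertex. The task is therefore to switch on ends of upper arcs so that:
\begin{itemize}
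\item[(1)] the weight switched on at each hub is at most $2$;
\item[(2)] the two turns of a lower arc are not both on;
\item[(3)] each upper arc has an end that is on.
\end{itemize}

\smallskip\noindent\textbf{The election.}
Give the hubs and turns disjoint segments of the line, in the order of the layout. For each end of an upper arc, place a \emph{station} in the corresponding segment. A station has four points, called \emph{back}, \emph{on}, \emph{off} and \emph{port}, which appear in this order in the direction in which the arc leaves. In a hub, first place the stations of arcs going left, then a \emph{center} point, and then the stations of arcs going right. Order them so that the arcs remain noncrossing. For a station in a hub, let $w$ be the weight of its end and let $d=0$. For a turn, let $w=0$ and $d=1$. We create the following voters and candidates.
\begin{itemize}
\item A station has two point candidates, at on and at off. It has $t-9-d$ voters spanning from on to off, nine voters spanning from off to port, and $9-w$ voters at on.
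\item A hub has two \emph{pool voters} and one candidate, all spanning its segment. It also has $t-2$ voters at its center.
\item A lower arc has two \emph{long voters}. One spans between the off points of its turns, and the other between their on points.
\item An upper arc whose stations have weights $w$ and $w'$ has an \emph{inner candidate} spanning between the ports and an \emph{outer candidate} spanning between the backs. It has $t-5$ voters at its left port and $t-13+w+w'$ voters at its left back.
\end{itemize}
Let $k$ be the number of stations plus the number of hub, inner and outer candidates. The number of long voters is the number of turns, which is the sum of all values $d$. Adding up gives $n=tk$.

\smallskip\noindent\textbf{From a solution to a committee.}
Select the on or off candidate of each station as the solution prescribes, and select all candidates outside stations. Each selected station candidate takes all its supporters among the voters of its station. It then lacks $d$ voters if it is off, and $d+w$ voters if it is on. By (2), the long voters can supply one voter to each turn. By (1), the pools can supply the hub stations.

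Each hub candidate takes the voters at its center, the unused pool voters, and $w$ of the nine off-to-port voters from each of its stations that is on. These are $t$ voters. Every station now has $9-w\ge7$ voters left, and they reach its port if it is on. By (3), each inner candidate can take five of them, together with the $t-5$ voters at its left port. The outer candidate takes the remaining $13-w-w'$ voters of the two stations, together with the voters at its left back. This is a $t$-assignment.

\smallskip\noindent\textbf{From a committee to a solution.}
Take a $t$-assignment of $k$ candidates. Suppose that $s_2$ stations have both candidates selected and $s_0$ stations have neither. The choice of $k$ gives $s_2\ge s_0$. A turn with one selected candidate needs a long voter. A station has $t+9-d-w$ voters of its own and access to at most two pool voters. If both its candidates are selected, it therefore needs at least $d+t-11\ge d+2$ long voters. Since there are only as many long voters as turns, $2s_2\le s_0$, and so $s_2=s_0=0$.

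Thus each station has exactly one selected candidate, all candidates outside stations are selected, and each turn receives exactly one long voter. This uses up the long voters. Switch on the ends whose on candidate is selected. Condition (1) holds because an on candidate in a hub needs $w$ pool voters.

For (2), consider a lower arc. The turns strictly between its ends are paired by lower arcs nested in it. The long voters of those arcs can only go to these turns, and so they fill all of them. Hence the long voter between the two off points is assigned to one of the two ends, and that end is off.

For (3), suppose that both ends of an upper arc are off, and let $I$ be the interval between its ports. Let $U$ consist of these two off candidates and all selected candidates contained in $I$. We count the voters that can be assigned to $U$, attributing each long voter to the turn that receives it.
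\begin{itemize}
\item Each of the two end stations contributes one candidate and $t$ voters.
\item Each upper arc nested in $I$ contributes, together with its two stations, four candidates and $4t$ voters. This accounts for all stations strictly inside $I$.
\item Each hub inside $I$ contributes one further candidate and $t$ further voters.
\item The inner candidate $I$ itself comes with $t-5$ voters.
\item The hubs at the two ends, if any, contribute at most four pool voters. Their centers lie outside $I$.
\end{itemize}
The total is at most $t|U|-1$, a contradiction.
\end{proof}

\section{Discussion}

On one-dimensional elections, the proposals of Thiele and Phragm\'en behave differently. With unweighted voters, both are tractable on the CI and VI domains. On the VCI and LC domains Thiele rules remain tractable, while maximin support becomes NP-hard but can be approximated arbitrarily well. Our guarantee can also be combined with proportional justified representation, since the post-processing of \citet{CS} enforces that axiom while preserving the approximation ratio.

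Several questions remain. The exponent of our scheme depends on $\varepsilon$, and the algorithm is not meant to be practical. Is there a scheme with running time $f(\varepsilon)\,(n+m)^{O(1)}$? Can the variance of the loads, or the whole sorted load vector, be approximated equally well on the LC domain? Finally, our proofs use the planar representation of LC elections throughout. We do not know whether a PTAS exists on every domain whose domination-free subelections are CI.

\begin{thebibliography}{99}\small

\bibitem[Adamaszek and Wiese(2013)]{AW}
A.~Adamaszek and A.~Wiese. Approximation schemes for maximum weight independent set of rectangles. In \emph{FOCS}, 2013.

\bibitem[Angel et~al.(2014)]{ABC}
E.~Angel, E.~Bampis, and V.~Chau. Throughput maximization in the speed-scaling setting. In \emph{STACS}, 2014. arXiv:1309.1732.

\bibitem[Avramidis et~al.(2026)]{ALSV}
D.~Avramidis, A.~Lassota, U.~Schmidt-Kraepelin, and A.~Vetta. Computing Thiele rules on interval elections and their generalizations. arXiv:2605.03067, 2026.

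\bibitem[Betzler et~al.(2013)]{BSU}
N.~Betzler, A.~Slinko, and J.~Uhlmann. On the computation of fully proportional representation. \emph{Journal of Artificial Intelligence Research}, 47, 2013.

\bibitem[Bonin and de~Mier(2006)]{BdM}
J.~Bonin and A.~de~Mier. Lattice path matroids: Structural properties. \emph{European Journal of Combinatorics}, 27(5), 2006.

\bibitem[Brill et~al.(2024)]{BFJL}
M.~Brill, R.~Freeman, S.~Janson, and M.~Lackner. Phragm\'en's voting methods and justified representation. \emph{Mathematical Programming}, 203, 2024.

\bibitem[Cevallos and Stewart(2021)]{CS}
A.~Cevallos and A.~Stewart. A verifiably secure and proportional committee election rule. In \emph{ACM Conference on Advances in Financial Technologies}, 2021.

\bibitem[Chan and Har-Peled(2012)]{CH}
T.~Chan and S.~Har-Peled. Approximation algorithms for maximum independent set of pseudo-disks. \emph{Discrete \& Computational Geometry}, 48(2), 2012.

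\bibitem[Chen et~al.(2023)]{CHS}
J.~Chen, C.~Hatschka, and S.~Simola. Efficient algorithms for Monroe and CC rules in multi-winner elections with (nearly) structured preferences. In \emph{ECAI}, 2023.

\bibitem[Cygan et~al.(2015)]{Cygan}
M.~Cygan, F.~Fomin, \L.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.

\bibitem[Dahlhaus et~al.(1994)]{DJPSY}
E.~Dahlhaus, D.~Johnson, C.~Papadimitriou, P.~Seymour, and M.~Yannakakis. The complexity of multiterminal cuts. \emph{SIAM Journal on Computing}, 23(4), 1994.

\bibitem[Elkind and Lackner(2015)]{EL}
E.~Elkind and M.~Lackner. Structure in dichotomous preferences. In \emph{IJCAI}, 2015.

\bibitem[Even et~al.(2008)]{ELRSSS}
G.~Even, R.~Levi, D.~Rawitz, B.~Schieber, S.~Shahar, and M.~Sviridenko. Algorithms for capacitated rectangle stabbing and lot sizing with joint set-up costs. \emph{ACM Transactions on Algorithms}, 4(3), 2008.

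\bibitem[Fomin et~al.(2011)]{FLRS}
F.~Fomin, D.~Lokshtanov, V.~Raman, and S.~Saurabh. Bidimensionality and EPTAS. In \emph{SODA}, 2011.

\bibitem[Godziszewski et~al.(2021)]{GBSF}
M.~Godziszewski, P.~Batko, P.~Skowron, and P.~Faliszewski. An analysis of approval-based committee rules for 2D-Euclidean elections. In \emph{AAAI}, 2021.

\bibitem[Hearn and Demaine(2009)]{HD}
R.~Hearn and E.~Demaine. \emph{Games, Puzzles, and Computation}. A~K~Peters, 2009.

\bibitem[Lawler(1990)]{Lawler}
E.~Lawler. A dynamic programming algorithm for preemptive scheduling of a single machine to minimize the number of late jobs. \emph{Annals of Operations Research}, 26, 1990.

\bibitem[Manurangsi and Sornat(2026)]{MS}
P.~Manurangsi and K.~Sornat. Polynomial-time algorithm for Thiele voting rules with voter interval preferences. arXiv:2604.05953, 2026.

\bibitem[Marx and Pilipczuk(2015)]{MP}
D.~Marx and M.~Pilipczuk. Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. In \emph{ESA}, 2015. arXiv:1504.05476.

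\bibitem[Mustafa and Ray(2010)]{MR}
N.~Mustafa and S.~Ray. Improved results on geometric hitting set problems. \emph{Discrete \& Computational Geometry}, 44(4), 2010.

\bibitem[Peters(2018)]{Peters}
D.~Peters. Single-peakedness and total unimodularity: New polynomial-time algorithms for multi-winner elections. In \emph{AAAI}, 2018.

\bibitem[Pierczy\'nski and Skowron(2022)]{PS}
G.~Pierczy\'nski and P.~Skowron. Core-stable committees under restricted domains. In \emph{WINE}, 2022.

\bibitem[Robertson and Seymour(1984)]{RS}
N.~Robertson and P.~Seymour. Graph minors. III. Planar tree-width. \emph{Journal of Combinatorial Theory, Series B}, 36(1), 1984.

\bibitem[Robertson et~al.(1994)]{RST}
N.~Robertson, P.~Seymour, and R.~Thomas. Quickly excluding a planar graph. \emph{Journal of Combinatorial Theory, Series B}, 62(2), 1994.

\bibitem[S\'anchez-Fern\'andez et~al.(2024)]{SFFB}
L.~S\'anchez-Fern\'andez, N.~Fern\'andez-Garc\'ia, J.~Fisteus, and M.~Brill. The maximin support method: An extension of the D'Hondt method to approval-based multiwinner elections. \emph{Mathematical Programming}, 203, 2024.

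\bibitem[Shrestha et~al.(2010)]{STU}
A.~Shrestha, S.~Tayu, and S.~Ueno. On orthogonal ray graphs. \emph{Discrete Applied Mathematics}, 158(15), 2010.

\end{thebibliography}
\end{document}
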